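\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\xvec}{\mathbf x}
\newcommand{\tvec}{\mathbf t}
\newcommand{\bone}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The exact range of existence of node and layer eigenvector centralities
for undirected multiplex networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tudisco, Arrigo and Gautier rank the nodes and layers of a multiplex network by
the solution of a nonlinear eigenvector problem with exponents $\alpha,\beta>0$.
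They prove that, when $2/\beta<\alpha-1$, exactly one normalized solution is
positive on all non-isolated nodes and non-empty layers. We determine how far
existence extends. Every undirected multiplex has such a solution if and only if
$\alpha\beta>1$, $\alpha\ne1$ and $2/\beta\ne\alpha-1$. For multiplexes with a
connected aggregate graph the exact condition is $\alpha\beta>1$, and a shifted
power method then converges to a solution. Uniqueness can fail in these larger
ranges, but for almost all edge weights a single solution has the largest
eigenvalue. For $\alpha\beta\ge1$ we characterize the edge sets that have a
solution for all weights. For every fixed pair with $\alpha\beta<1$ we show that
deciding existence is NP-hard. The existence proofs rest on a topological
criterion, stated in terms of a simplicial complex built from the edges.
\end{abstract}

\section{Introduction}

A multiplex network is a family of graphs, called layers, on a common set of
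nodes. Tudisco, Arrigo and Gautier \cite{TAG} proposed to score its nodes and its
layers at the same time. If $\cA_{ij\ell}\ge0$ is the weight of the link between
nodes $i$ and $j$ in layer $\ell$, their scores $\xvec$ and $\tvec$ satisfy
\begin{equation}\label{eq:model}
 \sum_{j,\ell}\cA_{ij\ell}\,x_jt_\ell=\mu\,x_i^{\alpha},\qquad
 \sum_{i,j}\cA_{ij\ell}\,x_ix_j=\lambda\,t_\ell^{\beta}
\end{equation}
for some $\mu,\lambda>0$. The main theorem of \cite{TAG} says that, if
\begin{equation}\label{eq:old}
 2/\beta<\alpha-1,
\end{equation}
then \eqref{eq:model} has exactly one normalized solution that is positive on
every non-isolated node and every non-empty layer. No connectivity is needed,
which makes the model attractive for sparse data.

Condition \eqref{eq:old} makes the associated fixed point map a contraction. It
also keeps the exponents away from $\alpha=\beta=1$, the choice that directly
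extends the classical eigenvector centrality. For instance, it requires
$\alpha>2$ when $\alpha=\beta$. We ask for which exponents the scores still exist
on every sparse network. We work with undirected layers, the setting in which the
centrality is defined in \cite{TAG}.

Our main result, Theorem~\ref{thm:range}, is that every undirected multiplex has a
solution if and only if
\begin{equation}\label{eq:new}
 \alpha\beta>1,\qquad \alpha\neq1,\qquad 2/\beta\neq\alpha-1 .
\end{equation}
If only multiplexes with a connected aggregate graph are considered, the exact
condition is $\alpha\beta>1$. These ranges contain exponents arbitrarily close to
$(1,1)$, and exponents with $\alpha<1$. In both ranges some solution respects all
the symmetries of the network, and for almost all edge weights exactly one
solution has the largest eigenvalue. An example shows that plain uniqueness does
not extend to them.

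We also study a prescribed set of edges. For $\alpha\beta\ge1$, and so for
$\alpha=\beta=1$, a combinatorial condition is necessary and sufficient for a
solution to exist whatever the weights (Theorem~\ref{thm:blocks}). For each fixed
pair with $\alpha\beta<1$, deciding this property is NP-hard, and so is deciding
whether a given unweighted multiplex has a solution (Theorem~\ref{thm:hard}).

Outside \eqref{eq:old} the desired solution may be a repelling fixed point, and it
need not maximize the Rayleigh quotient of the problem. We find it by a
topological argument. The edges determine a simplicial complex $\Delta$. Under a
regularity condition, which is automatic off three curves in the
$(\alpha,\beta)$-plane, a solution exists whenever $\Delta$ is not contractible,
and for almost all weights the number of solutions is at least the total reduced
Betti number of $\Delta$ (Theorem~\ref{thm:top}).

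Section~\ref{sec:back} fixes the notation and lists the standard tools we use.
Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:main} contains
the theorems and their proofs, followed by a convergent iteration and an example.

\section{Background}\label{sec:back}

\subsection*{Multiplex networks and their edges}

An \emph{undirected multiplex} is a nonzero non-negative tensor
$\cA\in\R^{n\times n\times L}$ with $\cA_{ij\ell}=\cA_{ji\ell}$. Loops are allowed.
It is \emph{unweighted} if all its entries are $0$ or $1$. System \eqref{eq:model}
forces the score of an isolated node or of an empty layer to vanish, so we delete
such nodes and layers once and for all. A \emph{solution} is then a pair of
entrywise positive vectors with $\|\xvec\|_1=\|\tvec\|_1=1$ that satisfies
\eqref{eq:model} for some $\mu,\lambda>0$. These are exactly the solutions in the
set $\mathcal S_\cA^{\,n\times L}$ of \cite{TAG}. The \emph{eigenvalue} of a
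solution is the Rayleigh quotient
\[
 \sigma(\xvec,\tvec)=\frac{Q(\xvec,\tvec)}{\|\xvec\|_{\alpha+1}^2\|\tvec\|_{\beta+1}},
 \qquad Q(\xvec,\tvec)=\sum_{i,j,\ell}\cA_{ij\ell}\,x_ix_jt_\ell .
\]
A solution is \emph{dominant} if no solution has a larger eigenvalue. An
\emph{automorphism} is a relabelling of nodes and layers that preserves $\cA$. The
\emph{aggregate graph} joins two nodes if they are joined in some layer.

An \emph{edge} is a triple $e=(ij;\ell)$ with $i\le j$ and $\cA_{ij\ell}>0$. The set
$E$ of all edges is the \emph{pattern}, and $m=|E|$. We put $A_e=2\cA_{ij\ell}$ if
$i<j$ and $A_e=\cA_{ii\ell}$ if $i=j$, so that $Q=\sum_eA_ex_ix_jt_\ell$. The
phrases ``for all weights'' and ``for almost all weights'' refer to
$(A_e)\in(0,\infty)^E$, with $E,\alpha,\beta$ fixed and with Lebesgue measure.

Nodes and layers are regarded as distinct objects. The \emph{entries} of
$e=(ij;\ell)$ are $i$, $j$ and $\ell$. Sums and products over $v\in e$ always have
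three terms, so the node of a loop is counted twice. For $X\subseteq E$, let $V(X)$
be the set of entries of the edges in $X$. Finally, put
\[
 a=\frac1{\alpha+1},\qquad b=\frac1{\beta+1},\qquad W=2a+b,
\]
and let $w_v=a$ if $v$ is a node and $w_v=b$ if $v$ is a layer. Then $a,b<1$ and
\begin{equation}\label{eq:dict}
 W<1\iff 2/\beta<\alpha-1,\qquad a+b<1\iff\alpha\beta>1,\qquad 2a<1\iff\alpha>1 .
\end{equation}
The same equivalences hold with equalities on both sides.

\subsection*{Tools from topology and optimization}

Homology has coefficients in a fixed field. For a finite simplicial complex
$\Delta$ we write $h(\Delta)=\sum_{j\ge-1}\dim\widetilde H_j(\Delta)$. The complex
$\{\emptyset\}$ is the empty space: it is not contractible and has $h=1$. We always
have $h(\Delta)\ge|\sum_{X\in\Delta}(-1)^{|X|}|$, and $h(\Delta)=0$ if $\Delta$ is
contractible. We use the following known results.

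\begin{itemize}
\item[(T1)] \emph{Nerve theorem} \cite[Cor.~4G.3]{Ha}, \cite[Thm.~10.6]{Bj}. Take a
finite cover of a metric space by open sets, or of a simplicial complex by
subcomplexes. If all non-empty intersections of its members are contractible, then
the space is homotopy equivalent to the nerve of the cover.
\item[(T2)] \emph{Whitehead's theorem} \cite[Thm.~4.5]{Ha}. A non-empty simplicial
complex is contractible if every map into it from a sphere $S^k$, $k\ge0$, is
homotopic to a constant.
\item[(T3)] \emph{Stable manifold theorem} \cite[Sec.~1]{AM}. For a complete smooth
gradient flow on a finite-dimensional manifold, the points whose orbits converge
to a given nondegenerate critical point form a contractible embedded submanifold.
\item[(T4)] \emph{Analytic ascent} \cite[Thm.~3.2]{AMA}. Let $\phi$ be real analytic
on a Euclidean space and let $(y^{(k)})$ be a bounded sequence. Suppose that, for
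some $c>0$ and all $k$,
$\phi(y^{(k+1)})-\phi(y^{(k)})\ge c\|\nabla\phi(y^{(k)})\|\,\|y^{(k+1)}-y^{(k)}\|$,
and that $\phi(y^{(k+1)})=\phi(y^{(k)})$ only if $y^{(k+1)}=y^{(k)}$. Then the
sequence converges.
\end{itemize}

\section{Related works}\label{sec:related}

\subsubsection*{Contraction methods}
System \eqref{eq:model} is a singular vector problem for a partially symmetric
tensor. Perron--Frobenius theorems for problems of this kind were proved by
Friedland, Gaubert and Han \cite{FGH} and by Ling and Qi \cite{LQ}, for exponents
that correspond to $\alpha,\beta\ge2$. Gautier, Tudisco and Hein \cite{GTH1,GTH2}
unified and extended them. Their theory requires a homogeneity matrix of spectral
radius at most one. For \eqref{eq:model} it covers \eqref{eq:old} and, for weakly
irreducible tensors, the curve $2/\beta=\alpha-1$. In the related homogeneous
eigenproblem, Hu and Qi \cite{HQ} characterized the reducible tensors that have a
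positive Perron vector.

Gautier and Tudisco \cite{GT} obtain existence and uniqueness past this curve when
certain Birkhoff contraction ratios are small enough. Their explicit bounds are
for entrywise positive tensors and depend on the entries. They do not enlarge the
range of exponents that works for every sparse tensor.

\subsubsection*{Positivity of maximizers}
The closest existence results we know are due to Nikiforov \cite{N1,N2}. For a
connected $r$-uniform hypergraph, or a weakly irreducible symmetric non-negative
tensor of order $r$, he showed that non-negative maximizers of the $\ell^p$
Rayleigh quotient are positive when $p>r-1$. In \cite{N1} he also treats smaller
$p$ under stronger connectivity assumptions. When $\alpha=\beta$, the inequality
$\alpha\beta>1$ is his condition with $r=3$ and $p=\alpha+1$. The sufficiency of
$\alpha\beta>1$ for a connected aggregate graph is thus a two-exponent analogue of
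his theorem. In our terms, these are situations in which $\Delta=\{\emptyset\}$.
Arbitrary multiplexes require other complexes, because all maximizers may then
have zero entries.

\subsubsection*{Sources of the techniques}
We use unknowns indexed by edges, in the spirit of the normal labellings of Liu
and Lu \cite{LL}. Our flow is a replicator equation of gradient type \cite{HS}.
Finding rest points from the topology of the set through which orbits escape is
the method of Wa\.zewski and Conley \cite{Co}, and the count of solutions follows
the usual proof of the Morse inequalities. What we add is the identification of
this set with an explicit complex that does not depend on the weights. The graph
in the hardness proof is adapted from the one that Roune and
S\'aenz-de-Cabez\'on \cite{RS} use to show that Euler characteristics are hard to
compute. The iteration in Section~\ref{sec:iter} is a variant of the shifted power
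method of \cite{GTH2}, and its monotonicity is an inequality of Baum--Eagon type
\cite{BE}. For other approaches to positive solutions of sparse systems, see
\cite{MHR}, which uses sign conditions, and \cite{Bi}, which uses the topological
degree.

\section{Main results}\label{sec:main}

All multiplexes in this section are undirected, except in Example~\ref{ex:dir}.

\subsection{A topological existence criterion}

We first rewrite \eqref{eq:model} in terms of edges. Let $P$ be the open simplex of
positive probability vectors $p=(p_e)_{e\in E}$. For a node or layer $v$, let
$\bar p_v$ be the sum of $p_e$ over the edges with entry $v$, where a loop counts
twice at its node. These numbers sum to $2$ over the nodes and to $1$ over the
layers. Define $G:P\to P$ by
\[
 G(p)_e=\frac{A_e}{\kappa(p)}\prod_{v\in e}\bar p_v^{\,w_v},\qquad
 \kappa(p)=\sum_{e\in E}A_e\prod_{v\in e}\bar p_v^{\,w_v}.
\]

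\begin{lemma}\label{lem:edge}
The formula $p_e=A_ex_ix_jt_\ell/Q(\xvec,\tvec)$, for $e=(ij;\ell)$, gives a
bijection from the solutions onto the fixed points of $G$. Its inverse is given by
$x_i\propto\bar p_i^{\,a}$ and $t_\ell\propto\bar p_\ell^{\,b}$. Under this
bijection, $\kappa(p)=4^a\sigma(\xvec,\tvec)$.
\end{lemma}

\begin{proof}
For any positive $(\xvec,\tvec)$, the vector $p$ given by the formula satisfies
\begin{equation}\label{eq:marg}
 \bar p_i=\frac{2x_i}{Q}\sum_{j,\ell}\cA_{ij\ell}x_jt_\ell,\qquad
 \bar p_\ell=\frac{t_\ell}{Q}\sum_{i,j}\cA_{ij\ell}x_ix_j .
\end{equation}
So \eqref{eq:model} holds exactly when $x_i\propto\bar p_i^{\,a}$ and
$t_\ell\propto\bar p_\ell^{\,b}$, and in that case $G(p)=p$. Conversely, let
$G(p)=p$ and define $(\xvec,\tvec)$ by these proportionalities. The formula then
returns $G(p)=p$, so $(\xvec,\tvec)$ is a solution. The last claim holds because
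$(\bar p_i^{\,a})_i$ has $(\alpha+1)$-norm $2^a$ and $(\bar p_\ell^{\,b})_\ell$ has
$(\beta+1)$-norm $1$.
\end{proof}

For non-empty $X\subseteq E$, define the \emph{cost} of an edge $e$ relative to $X$
as
\[
 w(e\,|\,X)=\sum_{v\in e,\ v\notin V(X)}w_v\ \in\ \{0,\,a,\,b,\,2a,\,a+b,\,W\}.
\]
The cost cannot increase when $X$ grows. To see its meaning, suppose that the
edges in $X$ have mass of order one and all others have mass $\eps$. Then $G(p)_e$
has order $\eps^{w(e|X)}$, so an edge of cost less than one gains mass.

\begin{defn}
A non-empty set $F\subseteq E$ is \emph{closed} if $w(e\,|\,F)\ge1$ for all
$e\notin F$. A non-empty set $X$ \emph{generates} if $E$ is the only closed set
containing it. The empty set and the non-empty sets that do not generate form a
simplicial complex $\Delta$. The pattern is \emph{regular} if $w(e\,|\,H)>1$
whenever $H$ is a maximal proper closed set and $e\notin H$.
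\end{defn}

If we keep adding edges of cost less than one to $X$, we stop at the smallest
closed set containing $X$. Hence $X$ generates if and only if $E\setminus X$ can be
listed as $f_1,\dots,f_k$ with
\begin{equation}\label{eq:list}
 w\big(f_j\,|\,X\cup\{f_1,\dots,f_{j-1}\}\big)<1\qquad(j=1,\dots,k).
\end{equation}
By \eqref{eq:dict}, every pattern is regular unless $\alpha\beta=1$, $\alpha=1$ or
$2/\beta=\alpha-1$. For a group $\Gamma$ of automorphisms, let $\Delta^\Gamma$ be
the complex whose faces are the sets of $\Gamma$-orbits of edges whose union
belongs to $\Delta$. For the trivial group this is $\Delta$.

\begin{theorem}\label{thm:top}
Let $\alpha,\beta>0$ and let the pattern $E$ be regular.
\begin{itemize}
\item[(i)] For all weights the set of solutions is compact. It is non-empty if
$\Delta$ is not contractible. More generally, if $\Gamma$ is a group of
automorphisms and $\Delta^\Gamma$ is not contractible, then some solution is
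$\Gamma$-invariant.
\item[(ii)] For almost all weights the solutions are finite in number, their
eigenvalues are distinct, and there are at least $h(\Delta)$ of them.
\end{itemize}
\end{theorem}

\begin{proof}
We construct a gradient flow whose rest points are the fixed points of $G$. We show
that its orbits can leave the compact subsets of $P$ only through a set $\Omega$
with the homotopy type of $\Delta$. Constants may depend on $\cA,\alpha,\beta$ but
not on $p$.

\medskip\noindent\emph{Step 1: the flow.}
Put $r_e=\log(G(p)_e/p_e)$ and
\begin{equation}\label{eq:energy}
 \cE(p)=\sum_ep_e\log\frac{A_e}{p_e}+\sum_vw_v\,\bar p_v\log\bar p_v
       =\log\kappa(p)+\sum_ep_er_e .
\end{equation}
Differentiating the first expression gives
$\partial\cE/\partial p_e=r_e+\log\kappa(p)+W-1$. So $p$ is a critical point of
$\cE$ on $P$ exactly when $r_e$ does not depend on $e$, that is, when $G(p)=p$. At
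such a point $\cE=\log\kappa$. The equation
\begin{equation}\label{eq:flow}
 \dot p_e=p_e\Big(r_e-\sum_fp_fr_f\Big)
\end{equation}
is the ascending gradient flow of $\cE$ for the metric $\sum_e\mathrm dp_e^2/p_e$
on $P$. We denote time by $\tau$.

To describe the flow near the boundary of $P$, set
\[
 d_e=d_e(p)=\log\frac{\max_fp_f}{p_e}\ge0,\qquad
 S(d)_e=\sum_{v\in e}w_v\min_{f\ni v}d_f .
\]
A set is relatively compact in $P$ exactly when $\|d\|_\infty$ is bounded on it. For
non-empty $X\subsetneq E$, the definition of $S$ gives
\begin{gather}
 0\le S(d)_e\le Wd_e,\label{eq:S1}\\
 w(e\,|\,X)\min_{f\notin X}d_f\ \le\ S(d)_e\ \le\ w(e\,|\,X)\,d_e+W\max_{f\in X}d_f .
 \label{eq:S2}
\end{gather}
We have $1/m\le\max_fp_f\le1$ and
$\max_{f\ni v}p_f\le\bar p_v\le2m\max_{f\ni v}p_f$. In particular $\kappa$ lies
between two positive constants. Therefore $\log p_e=-d_e+O(1)$ and
$\log G(p)_e=-S(d)_e+O(1)$, and so $r_e=d_e-S(d)_e+O(1)$. If $p_f$ is maximal, then
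$d_f=S(d)_f=0$ and $r_f=O(1)$. Along \eqref{eq:flow}, the derivative of
$\log(p_f/p_e)$ is $r_f-r_e$. We conclude that, for some constant $C$,
\begin{equation}\label{eq:trop}
 |d_e(G(p))-S(d)_e|\le C,\qquad |\dot d_e-S(d)_e+d_e|\le C .
\end{equation}
Here and below we differentiate finite maxima and minima of locally Lipschitz
functions of $\tau$. For almost every $\tau$ the derivative equals that of any term
attaining the extremum, and differential inequalities are meant in this sense. By
\eqref{eq:S1} and \eqref{eq:trop}, the flow is defined for all real times.

\medskip\noindent\emph{Step 2: orbits that escape.}
By regularity there is $\delta>0$ such that $w(e\,|\,H)\ge1+\delta$ for all maximal
proper closed sets $H$ and all $e\notin H$. Put $R=(C+1)/\delta$,
$u_H=\min_{e\notin H}d_e$ and
\[
 \Omega=\big\{p\in P:\ \{e:d_e\le R\}\in\Delta\big\}=\bigcup_H\{p\in P: u_H>R\}.
\]
This set is open, and it is empty if there is no proper closed set. From
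\eqref{eq:S2} and \eqref{eq:trop} we get $\dot u_H\ge\delta u_H-C$, which exceeds
$1$ when $u_H>R$. Thus an orbit that enters $\Omega$ stays there, and
$\|d\|_\infty\to\infty$ along it.

\medskip\noindent\emph{Step 3: all other forward orbits are relatively compact.}
Let $\gamma$ be the largest element of $\{a,b,2a,a+b,W\}$ that is less than $1$.
Choose $\theta\in(0,1)$ with $\gamma'=\gamma+W\theta<1$. Suppose that
$p(0)\notin\Omega$. Then $X=\{e:d_e(0)\le R\}$ generates. List its complement as in
\eqref{eq:list}. Keeping $X$ and this list fixed, put
\[
 M=\max_{e\in X}d_e,\qquad N=\max_{1\le j\le k}\theta^jd_{f_j},
\]
with $N=0$ if $k=0$. Apply \eqref{eq:S1} to the edges of $X$, and apply
\eqref{eq:S2} to $f_j$ and the set $X\cup\{f_1,\dots,f_{j-1}\}$. Since
$\theta^jd_{f_i}\le\theta N$ for $i<j$, we obtain
\begin{equation}\label{eq:MN}
 \max_{e\in X}S(d)_e\le WM,\qquad \theta^jS(d)_{f_j}\le\gamma'N+WM .
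\end{equation}
With \eqref{eq:trop}, this gives $\dot M\le WM+C$ and
$\dot N\le-(1-\gamma')N+WM+C$. Moreover $M(0)\le R$, $N(0)\le\|d(0)\|_\infty$ and
$\|d\|_\infty\le M+\theta^{-m}N$. Gronwall's inequality yields
\[
 \|d(\tau)\|_\infty\le\theta^{-m}\exp\big(-(1-\gamma')\tau\big)\,\|d(0)\|_\infty+C_1(\tau)
 \qquad(\tau\ge0),
\]
where $C_1$ is continuous and does not depend on $p(0)$. So there is $\tau_0>0$
such that
\begin{equation}\label{eq:half}
 \|d(\tau_0)\|_\infty\le\tfrac12\|d(0)\|_\infty+C_1(\tau_0)
 \qquad\text{whenever }p(0)\notin\Omega .
\end{equation}
If a forward orbit never meets $\Omega$, we can apply these estimates starting from
each of the times $0,\tau_0,2\tau_0,\dots$ Hence the orbit is relatively compact in
$P$. As the flow is a gradient flow, its limit points are rest points.

By Step~2 no rest point lies in $\Omega$. So \eqref{eq:half} gives
$\|d\|_\infty\le2C_1(\tau_0)$ at every rest point. With Lemma~\ref{lem:edge}, this
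shows that the set of solutions is compact.

\medskip\noindent\emph{Step 4: the homotopy type of $\Omega$.}
Let $P^\Gamma$ be the set of $\Gamma$-invariant points of $P$. It is non-empty,
convex, closed in $P$ and preserved by the flow. Put
$\Omega^\Gamma=\Omega\cap P^\Gamma$. For a $\Gamma$-invariant set $X\subseteq E$, let
\[
 U_X=\{p\in P^\Gamma: d_e>R\text{ for all }e\notin X\}.
\]
These sets are open in $P^\Gamma$. They satisfy $U_X\cap U_{X'}=U_{X\cap X'}$ and
$U_\emptyset=\emptyset$. If $X\ne\emptyset$ and $p\in U_X$, the largest entry of $p$
lies in $X$. Therefore $p\mapsto\big(p|_X/\|p|_X\|_1,\ (d_e)_{e\notin X}\big)$ is a
homeomorphism from $U_X$ onto the product of two convex sets: the invariant positive
probability vectors on $X$, and the invariant vectors in $(R,\infty)^{E\setminus X}$.
So $U_X$ is contractible.

Let $X$ run over the non-empty invariant members of $\Delta$. The sets $U_X$ cover
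$\Omega^\Gamma$, and the corresponding simplices cover $\Delta^\Gamma$. The two
covers have the same nerve. By (T1), $\Omega^\Gamma$ is homotopy equivalent to
$\Delta^\Gamma$.

\medskip\noindent\emph{Step 5: existence.}
Suppose that $P^\Gamma$ contains no rest point. By Step~3 every orbit in $P^\Gamma$
enters $\Omega^\Gamma$, which is therefore non-empty. Since $\Omega^\Gamma$ is open
in $P^\Gamma$ and forward invariant, the flow carries each compact subset of
$P^\Gamma$ into it in finite time. A map from a sphere into $\Omega^\Gamma$ extends
to a map from a ball into the convex set $P^\Gamma$. The flow moves the image of the
ball into $\Omega^\Gamma$, and meanwhile the image of the sphere stays in
$\Omega^\Gamma$. So the original map is homotopic to a constant in $\Omega^\Gamma$.
By Step~4 and (T2), $\Delta^\Gamma$ is contractible. The bijection of
Lemma~\ref{lem:edge} commutes with automorphisms, so (i) is proved.

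\medskip\noindent\emph{Step 6: generic weights.}
Write $\cE(p)=\langle c,p\rangle+\cE_0(p)$, where $c_e=\log A_e$ and $\cE_0$ does not
depend on the weights. Sard's theorem, applied to
$\nabla\cE_0:P\to\R^E/\R\bone$, shows that for almost all $c$ every critical point
is nondegenerate. By compactness there are then finitely many. By the implicit
function theorem, the nondegenerate critical points lie on countably many smooth
local branches $c\mapsto p(c)$. The critical value along a branch has gradient
$p(c)$ with respect to $c$. So the set where two branches give different points but
equal values is a hypersurface. It follows that for almost all $c$ the critical
values are distinct. They equal $\log(4^a\sigma)$, so the eigenvalues are distinct.

Fix such a $c$. Let $z_1,\dots,z_\nu$ be the critical points, in decreasing order of
$\cE$, and let $Z_k$ be the stable manifold of $z_k$. Let $O_0$ be the open set of
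points whose forward orbit meets $\Omega$, and put
$O_k=O_0\cup Z_1\cup\dots\cup Z_k$. By Steps~2 and~3, these unions are disjoint and
$O_\nu=P$. For $k<\nu$, the set $P\setminus O_k$ consists of the points outside $O_0$
along whose forward orbit $\cE\le\cE(z_{k+1})$. It is closed, so every $O_k$ is open.

By (T3), $Z_k=O_k\setminus O_{k-1}$ is a contractible submanifold, and it is closed
in $O_k$. Excision to a tubular neighbourhood shows that $H_*(O_k,O_{k-1})$ has
total dimension one. The exact sequences of triples then give
$\dim H_*(P,O_0)\le\nu$. Also $H_*(O_0,\Omega)=0$, because the flow preserves both
sets and pushes every compact subset of $O_0$ into $\Omega$. As $P$ is contractible,
Step~4 gives
\[
 h(\Delta)=\dim H_*(P,\Omega)=\dim H_*(P,O_0)\le\nu .\qedhere
\]
\end{proof}

\subsection{The exact range of existence}

When $\alpha\beta\ge1$, that is $a+b\le1$, the criterion leads to a necessary and
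sufficient condition. Call two edges $e,f$ \emph{adjacent} if $w(f\,|\,\{e\})\le1$.
Explicitly:
\begin{itemize}
\item if $W\le1$, any two edges are adjacent;
\item if $2a\le1<W$, two edges are adjacent exactly when they share a node or a layer;
\item if $2a>1$, two edges are adjacent exactly when they share a node.
\end{itemize}
The relation is symmetric. We call its connected components the \emph{blocks} of the
pattern. If there are at least two blocks, the list above shows that
\begin{equation}\label{eq:sep}
 w(e\,|\,E\setminus B)>1\qquad\text{for every block $B$ and every }e\in B .
\end{equation}

\begin{theorem}\label{thm:blocks}
Let $\alpha\beta\ge1$. A pattern has a solution for all weights if and only if no
proper closed set meets every block. In that case, for all weights there are a
dominant solution and a solution invariant under all automorphisms. For almost all
weights the solutions are finite in number and exactly one is dominant.
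\end{theorem}

\begin{proof}
Suppose that no proper closed set meets every block. With one block there are no
proper closed sets. With more, \eqref{eq:sep} shows that the maximal proper closed
sets are the complements of the blocks. In both cases the pattern is regular, and
$\Delta$ consists of the sets that miss some block.

Let $\Gamma$ be the automorphism group, and suppose that it has $k$ orbits on the set
of blocks. They partition $E$ into $k$ parts, and an invariant set belongs to
$\Delta$ exactly when it misses one of the parts. If $k=1$, then
$\Delta^\Gamma=\{\emptyset\}$. If $k\ge2$, then $\Delta^\Gamma$ has $k$ maximal
faces. Any $k-1$ of them intersect, but all $k$ do not. By (T1), $\Delta^\Gamma$ is
homotopy equivalent to $S^{k-2}$. In neither case is it contractible, and
Theorem~\ref{thm:top} gives all the stated conclusions.

Conversely, let $F$ be a proper closed set that meets every block. Let
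$\operatorname{dist}(e)$ be the distance from $e$ to $F$ in the adjacency graph,
which is finite. Take $A_e=\eps^{\operatorname{dist}(e)}$ with
$0<\eps<(2m)^{-2W-1}$, and suppose that $G(p)=p$. Let $e$ maximize $p_e$. Then
$p_e\ge1/m$ and $1/m\le\bar p_v\le2$ for $v\in e$. The fixed point equation at $e$
gives
\[
 m^{-W}A_e\le\kappa(p)\le2^Wm\,A_e .
\]
If $e\notin F$, it is adjacent to an edge $f$ with $A_f=A_e/\eps$. Since
$\bar p_v\ge p_f$ for $v\in f$,
\[
 \kappa(p)\,p_f\ge A_f\,m^{-W}p_f^{\,w(f|\{e\})}\ge A_f\,m^{-W}p_f .
\]
This forces $1/\eps\le2^Wm^{W+1}$, which is false. Hence $e\in F$ and
$\kappa(p)\ge m^{-W}$. Now let $g$ maximize $p_g$ over $E\setminus F$. Every
$v\notin V(F)$ has $\bar p_v\le2mp_g$. As $F$ is closed,
\[
 \kappa(p)\,p_g\le\eps\,(2m)^Wp_g^{\,w(g|F)}\le\eps\,(2m)^Wp_g .
\]
This contradicts $\kappa(p)\ge m^{-W}$. So these weights admit no solution.
\end{proof}

\begin{rem}
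For $\alpha=\beta=1$, an edge has cost less than one exactly when at most one of its
three entries is new, and different blocks have no entry in common. The condition
of Theorem~\ref{thm:blocks} then reads as follows. Starting from any single edge,
and repeatedly adding an edge two of whose three entries have already appeared, one
obtains the whole block of that edge. This can be tested in polynomial time.
\end{rem}

The remaining counterexamples use one special family. Call a multiplex
\emph{rainbow} if it has no loops and each layer consists of a single edge. Let
$\alpha\beta\le1$, so that $s=a/(1-b)\ge1$ and $W>1$. For an unweighted rainbow
multiplex, $G(p)=p$ reads $\kappa\,p_e^{1-b}=2(\bar p_i\bar p_j)^a$. Put $q=\eta p$
and $\bar q=\eta\bar p$, where $\eta^{W-1}=2/\kappa$. Then
\begin{equation}\label{eq:rainbow}
 q_e=(\bar q_i\,\bar q_j)^s\quad\text{and}\quad 0<q_e\le1
 \qquad\text{for every }e=(ij;\ell).
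\end{equation}
The upper bound holds because $\bar q_i,\bar q_j\ge q_e$ and $2s>1$.

We can now prove the main result.

\begin{theorem}\label{thm:range}
Let $\alpha,\beta>0$.
\begin{itemize}
\item[(i)] Every undirected multiplex has a solution if and only if
$\alpha\beta>1$, $\alpha\ne1$ and $2/\beta\ne\alpha-1$.
\item[(ii)] Every undirected multiplex with a connected aggregate graph has a
solution if and only if $\alpha\beta>1$.
\end{itemize}
Whenever \textup{(i)} or \textup{(ii)} guarantees a solution, there are a dominant
solution and a solution invariant under all automorphisms. For almost all weights on
the same pattern, the solutions are then finite in number and exactly one is
dominant. The conditions remain necessary if only unweighted multiplexes without
loops are considered.
\end{theorem}

\begin{proof}
Assume \eqref{eq:new}. By \eqref{eq:dict} no cost equals $1$. So an edge adjacent to
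an edge of a closed set $F$ has cost less than $1$ relative to $F$, and lies in $F$.
Closed sets are therefore unions of blocks, and Theorem~\ref{thm:blocks} applies.

Next assume that $\alpha\beta>1$ and that the aggregate graph is connected. An edge
with a node in $V(F)$ has cost at most $a+b<1$ relative to $F$. So $E$ is the only
closed set, and Theorem~\ref{thm:blocks} applies again.

For necessity we give three unweighted examples without a solution.

Let $\alpha\beta\le1$. Take the path with edges $12$, $23$, $34$, each in its own
layer. Its aggregate graph is connected. If it had a solution, \eqref{eq:rainbow}
and $\bar q_1=q_{12}\le1$ would give $\bar q_2^{\,s}=\bar q_1^{\,1-s}\ge1$. In the
same way $\bar q_3\ge1$. But then
$q_{23}=(\bar q_2\bar q_3)^s\ge\bar q_2=q_{12}+q_{23}$, which is impossible.

Let $\alpha=1$. Take one layer, consisting of an edge and a disjoint triangle. The
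first equation of \eqref{eq:model} asks for a positive eigenvector of the adjacency
matrix. Summing over each component gives both $\mu=1$ and $\mu=2$.

Let $2/\beta=\alpha-1$, so that $W=1$. Take the edges $e=(12;1)$, $f=(34;2)$ and
$g=(34;3)$. The fixed point equation at $e$ gives $\kappa=2$. The one at $f$ gives
$\kappa p_f=2(p_f+p_g)^{2a}p_f^{\,b}>2p_f$, a contradiction.
\end{proof}

A unique dominant solution does not depend on how nodes and layers are labelled.
Theorem~\ref{thm:range} therefore defines a node and layer centrality throughout
\eqref{eq:new}, for every pattern and almost all weights. Under \eqref{eq:old} it is
the $f$-eigenvector centrality of \cite{TAG}. The next example shows that the
extension needs undirected layers.

\begin{example}\label{ex:dir}
Let $n=L=2$ and $\cA_{111}=\cA_{222}=\cA_{212}=1$, with all other entries zero. For a
positive solution of \eqref{eq:model}, the ratios $z=x_2/x_1$ and $u=t_2/t_1$ satisfy
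$(1+z)u=z^\alpha$ and $z(1+z)=u^\beta$. Hence $z^{\alpha\beta-1}=(1+z)^{\beta+1}$.
This is impossible when $0\le\alpha\beta-1\le\beta+1$, that is, when
$\alpha\beta\ge1$ and \eqref{eq:old} fails. The path in the proof above covers
$\alpha\beta<1$. So, if directed layers are allowed, existence can fail at every pair
of exponents outside \eqref{eq:old}.
\end{example}

\subsection{Hardness for $\alpha\beta<1$}

For $\alpha\beta<1$ the complex $\Delta$ can be complicated enough to encode
satisfiability.

\begin{theorem}\label{thm:hard}
Fix $\alpha,\beta>0$ with $\alpha\beta<1$. It is NP-hard to decide whether a given
unweighted undirected multiplex has a solution. It is also NP-hard to decide whether
a given pattern has a solution for all weights. Both statements hold even for
connected aggregate graphs.
\end{theorem}

\begin{proof}
Take a formula in conjunctive normal form with variables $\xi_1,\dots,\xi_k$ and
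three distinct literals in each clause. Add the tautologies
$\xi_i\vee\neg\xi_i\vee\xi_{i+1}$ for $i<k$; they will make the aggregate graph
connected. Fix an integer $K>3^{2s-1}$, where $s=a/(1-b)>1$.

For each variable create three nodes $\xi_i$, $\neg\xi_i$ and $\zeta_i$. Join
$\zeta_i$ to each of the two literals, and join the two literals by $K$ parallel
edges. For each clause create a node joined to its three literals. Put every edge in
its own layer. This rainbow multiplex is built in polynomial time. We show that it
has a solution for all weights if the formula is satisfiable, and that its unweighted
version has none otherwise.

For $e\notin X$, the cost $w(e\,|\,X)$ is $b<1$ if both nodes of $e$ lie in $V(X)$.
Otherwise it is at least $a+b>1$. So the pattern is regular, and $X$ generates exactly
when it covers all $n$ nodes. Let $E[U]$ be the set of edges with both nodes in a node
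set $U$. By inclusion--exclusion,
\[
 -\sum_{X\in\Delta}(-1)^{|X|}=\sum_{X\text{ generates}}(-1)^{|X|}
 =\sum_U(-1)^{n-|U|}\sum_{X\subseteq E[U]}(-1)^{|X|}
 =(-1)^n\sum_{U:\,E[U]=\emptyset}(-1)^{|U|}.
\]
In the last sum, fix the set $U'$ of nodes of $U$ that are not clause nodes. A clause
node with no neighbour in $U'$ can be included or omitted freely. So the terms cancel
unless $U'$ contains a literal of every clause, and in that case $U=U'$. Among the
remaining sets, those containing neither literal of some variable cancel in pairs:
add or remove $\zeta_i$ for the first such variable. What is left are the satisfying
assignments, each with sign $(-1)^k$. Hence $h(\Delta)$ is at least the number of
satisfying assignments. If the formula is satisfiable, $\Delta$ is not contractible,
and Theorem~\ref{thm:top} gives a solution for all weights.

Conversely, suppose that the unweighted multiplex has a solution, and take $q$ as in
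\eqref{eq:rainbow}. Call a literal $u$ \emph{large} if $\bar q_u\ge1/3$. A clause node
$v$ has $\bar q_v\le3$ and $\bar q_v=\bar q_v^{\,s}\sum_u\bar q_u^{\,s}$, where $u$
runs over its three literals. So $\sum_u\bar q_u^{\,s}=\bar q_v^{\,1-s}\ge3^{1-s}$,
and one of these literals is large. If complementary literals $u,u'$ were both large,
their $K$ parallel edges would give
\[
 \bar q_u\ge K(\bar q_u\bar q_{u'})^s\ge K\,3^{1-2s}\,\bar q_u>\bar q_u .
\]
Thus all large literals can be set to true at once, and this satisfies the formula.
\end{proof}

For $\alpha\beta\ge1$, a single closed set certifies that a pattern has no solution
for some weights. Theorem~\ref{thm:hard} shows that for $\alpha\beta<1$ certificates
that can be checked in polynomial time do not always exist, unless
$\mathrm{NP}=\mathrm{coNP}$.

\subsection{A convergent iteration}\label{sec:iter}

If $\Delta=\{\emptyset\}$, a solution can be computed with the same work per step as
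in the power method of \cite{TAG}.

\begin{theorem}\label{thm:iter}
Suppose that $E$ is the only closed set. This holds, in particular, if
$\alpha\beta>1$ and the aggregate graph is connected. Then, from any positive
$(\xvec^{(0)},\tvec^{(0)})$, the iteration
\[
 x_i^{(k+1)}\propto\Big(x_i^{(k)}\sum_{j,\ell}\cA_{ij\ell}x_j^{(k)}t_\ell^{(k)}\Big)^{\frac1{\alpha+1}},
 \qquad
 t_\ell^{(k+1)}\propto\Big(t_\ell^{(k)}\sum_{i,j}\cA_{ij\ell}x_i^{(k)}x_j^{(k)}\Big)^{\frac1{\beta+1}},
\]
normalized in the $1$-norm, converges to a solution.
\end{theorem}

\begin{proof}
Let $p^{(k)}$ be obtained from $(\xvec^{(k)},\tvec^{(k)})$ by the formula of
Lemma~\ref{lem:edge}. By \eqref{eq:marg}, $x_i^{(k+1)}\propto(\bar p_i^{(k)})^a$ and
$t_\ell^{(k+1)}\propto(\bar p_\ell^{(k)})^b$. Hence $p^{(k+1)}=G(p^{(k)})$, and it is
enough to show that $p^{(k)}$ converges in $P$.

Given $p\in P$, choose $e$ with $d_e(p)=0$. The set $X=\{e\}$ generates. Define $M$
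and $N$ from it as in Step~3 of the proof of Theorem~\ref{thm:top}. By \eqref{eq:MN}
and the first bound in \eqref{eq:trop}, each application of $G$ replaces $M$ by at
most $WM+C$, and $N$ by at most $\gamma'N+WM+C$. Initially $M=0$. Choose $k_0$ with
$\theta^{-m}(\gamma')^{k_0}\le1/2$. Then
$\|d(G^{k_0}(p))\|_\infty\le\frac12\|d(p)\|_\infty+C_2$, with $C_2$ independent of
$p$. So the sequence $p^{(k)}$ stays in a compact subset of $P$.

Let $q=G(p)$. Gibbs' inequality, applied separately to nodes and layers, gives
$\sum_vw_v\bar q_v\log\bar q_v\ge\sum_vw_v\bar q_v\log\bar p_v$. Substituting in
\eqref{eq:energy} gives $\cE(q)\ge\log\kappa(p)$. With Pinsker's inequality,
\begin{equation}\label{eq:ascent}
 \cE(q)-\cE(p)\ge\sum_ep_e\log\frac{p_e}{q_e}\ge\tfrac12\|q-p\|_1^2 .
\end{equation}
Use as coordinates on $P$ the orthogonal projection $y$ of $(\log p_e)_e$ onto
$\bone^\perp$. The function $\cE$ is real analytic in $y$, with gradient
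$\big(p_e(r_e-\sum_fp_fr_f)\big)_e$. The step $y^{(k+1)}-y^{(k)}$ is the projection
of $r$, so the norm of the gradient is at most a constant times the norm of the step.
By \eqref{eq:ascent} and compactness, the increase of $\cE$ is at least a positive
constant times the squared norm of the step. By (T4) the sequence converges, and its
limit is a fixed point of $G$.
\end{proof}

\begin{rem}
The limit may depend on the starting point and need not be dominant. The iteration
also handles disconnected multiplexes when $\alpha>1$, $\alpha\beta>1$ and $W>1$. In
that case different blocks have no entry in common, and each block $B$, viewed as a
multiplex, satisfies the hypothesis of Theorem~\ref{thm:iter}. Let $p^B$ be a fixed
point for $B$, with value $\kappa_B$. Concatenating the vectors
$\kappa_B^{1/(1-W)}p^B$ and normalizing gives a fixed point for $E$.
\end{rem}

\subsubsection*{An explanatory example}
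Let $\alpha\beta>1$ and $2/\beta>\alpha-1$, that is, $a+b<1<W$. Consider again the path
with edges $12$, $23$, $34$ in three different layers, now with $A_{12}=A_{34}=1$ and
$A_{23}=\eps$.

For $\eps=0$ we are left with two disjoint edges, and $\kappa(p)=p_{12}^W+p_{34}^W$.
The map $G$ raises $p_{12}/p_{34}$ to the power $W>1$. Its only fixed point in $P$ is
$(1/2,1/2)$, which is repelling and minimizes $\kappa$. The complex $\Delta$ consists
of two points, and Theorem~\ref{thm:top} finds the solution between the two directions
of escape.

For $0<\eps<1-2^{1-W}$ the aggregate graph is connected. A point $p=(u,1-2u,u)$ that
is invariant under the reflection of the path has $u<1/2$, so
\[
 \kappa(p)=2\big(u(1-u)\big)^au^b+\eps\,(1-u)^{2a}(1-2u)^b\le2^{1-W}+\eps<1 .
\]
On the other hand, $\cE(p)\to0$ as $p\to(1,0,0)$. Start the iteration of
Theorem~\ref{thm:iter} with $\xvec^{(0)}$ uniform and $\tvec^{(0)}$ close enough to
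$(1,0,0)$. By \eqref{eq:ascent}, its limit has $\kappa>2^{1-W}+\eps$. So no dominant
solution is symmetric. There are thus at least two dominant solutions, and
Theorem~\ref{thm:range} provides a third, symmetric solution. For all these exponents,
neither ``dominant'' nor ``almost all'' can be removed from the uniqueness statement
of Theorem~\ref{thm:range}.

\section{Conclusions and future work}

For undirected multiplexes we have replaced the contraction condition
$2/\beta<\alpha-1$ by the exact condition \eqref{eq:new} for the existence of node and
layer scores on every network. In this larger range the dominant solution is unique
for almost all weights. The curve $\alpha\beta=1$ marks a sharp change. Above it every
multiplex with a connected aggregate graph has a solution. On it, existence for all
weights is decided by a combinatorial test. Below it the question is NP-hard.

Two problems remain open here. For $\alpha\beta<1$, Theorem~\ref{thm:top} gives only a
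sufficient condition, and we have not characterized the patterns that have a solution
for all weights. Also, our iteration does not cover disconnected aggregate graphs with
$\alpha<1<\alpha\beta$, although a solution exists for them.

\begin{thebibliography}{99}
\small

\bibitem{AM} A.~Abbondandolo and P.~Majer, \emph{Lectures on the Morse complex for
infinite-dimensional manifolds}, in Morse Theoretic Methods in Nonlinear Analysis and
in Symplectic Topology, Springer, 2006, pp.~1--74.

\bibitem{AMA} P.-A.~Absil, R.~Mahony and B.~Andrews, \emph{Convergence of the iterates
of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005),
pp.~531--547.

\bibitem{BE} L.~E.~Baum and J.~A.~Eagon, \emph{An inequality with applications to
statistical estimation for probabilistic functions of Markov processes and to a model
for ecology}, Bull. Amer. Math. Soc., 73 (1967), pp.~360--363.

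\bibitem{Bi} F.~Bihan, \emph{Topological degree of sparse polynomial maps},
arXiv:2610.29808, 2026.

\bibitem{Bj} A.~Bj\"orner, \emph{Topological methods}, in Handbook of Combinatorics,
Elsevier, 1995, pp.~1819--1872.

\bibitem{Co} C.~Conley, \emph{Isolated Invariant Sets and the Morse Index}, CBMS
Regional Conference Series in Mathematics 38, AMS, 1978.

\bibitem{FGH} S.~Friedland, S.~Gaubert and L.~Han, \emph{Perron--Frobenius theorem for
nonnegative multilinear forms and extensions}, Linear Algebra Appl., 438 (2013),
pp.~738--749.

\bibitem{GT} A.~Gautier and F.~Tudisco, \emph{The contractivity of cone-preserving
multilinear mappings}, Nonlinearity, 32 (2019); arXiv:1808.04180.

\bibitem{GTH1} A.~Gautier, F.~Tudisco and M.~Hein, \emph{The Perron--Frobenius theorem
for multihomogeneous mappings}, SIAM J. Matrix Anal. Appl., 40 (2019);
arXiv:1801.05034.

\bibitem{GTH2} A.~Gautier, F.~Tudisco and M.~Hein, \emph{A unifying Perron--Frobenius
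theorem for nonnegative tensors via multihomogeneous maps}, SIAM J. Matrix Anal.
Appl., 40 (2019); arXiv:1801.04215.

\bibitem{Ha} A.~Hatcher, \emph{Algebraic Topology}, Cambridge University Press, 2002.

\bibitem{HS} J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population
Dynamics}, Cambridge University Press, 1998.

\bibitem{HQ} S.~Hu and L.~Qi, \emph{A necessary and sufficient condition for existence
of a positive Perron vector}, SIAM J. Matrix Anal. Appl., 37 (2016); arXiv:1511.07759.

\bibitem{LQ} C.~Ling and L.~Qi, \emph{$l^{k,s}$-singular values and spectral radius of
rectangular tensors}, Front. Math. China, 8 (2013), pp.~63--83.

\bibitem{LL} L.~Liu and L.~Lu, \emph{The $\alpha$-normal labeling method for computing
the $p$-spectral radii of uniform hypergraphs}, arXiv:1803.06385, 2018.

\bibitem{MHR} S.~M\"uller, J.~Hofbauer and G.~Regensburger, \emph{On the bijectivity of
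families of exponential/generalized polynomial maps}, SIAM J. Appl. Algebra Geom., 3
(2019); arXiv:1804.01851.

\bibitem{N1} V.~Nikiforov, \emph{Analytic methods for uniform hypergraphs}, Linear
Algebra Appl., 457 (2014), pp.~455--535.

\bibitem{N2} V.~Nikiforov, \emph{Combinatorial methods for the spectral $p$-norm of
hypermatrices}, Linear Algebra Appl., 529 (2017); arXiv:1605.08665.

\bibitem{RS} B.~H.~Roune and E.~S\'aenz-de-Cabez\'on, \emph{Complexity and algorithms
for Euler characteristic of simplicial complexes}, J. Symbolic Comput., 50 (2013),
pp.~170--196.

\bibitem{TAG} F.~Tudisco, F.~Arrigo and A.~Gautier, \emph{Node and layer eigenvector
centralities for multiplex networks}, SIAM J. Appl. Math., 78 (2018), pp.~853--876;
arXiv:1711.08448.

\end{thebibliography}
\end{document}
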